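# A Short Convergence Proof for Dynamic Gradient Calibration in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) trains one model on a sequence of tasks while keeping only a small buffer of old data. The Dynamic Gradient Calibration (DGC) method of Lin et al. (2024) corrects the replay gradient by one stored vector. Their main theorem says that $s$ stages of DGC shrink the expected squared distance to the optimum by a factor $2^{-s}$. In this paper, we look for the simplest proof of this theorem. It turns out to be false as printed: the step size lacks a factor $1/L$, and even for $L=1$ the iterates can converge to a wrong point. We correct the step size and add one condition, namely that the mean update vanishes at the optimum. The claimed inequality, with its original rate and stage length, then follows from a single estimate of a few lines. The original proof uses our condition implicitly, and we show that it is necessary. For an arbitrary buffer, the same estimate bounds the error of DGC from both sides.

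## 1 Introduction

A model trained on a stream of tasks tends to lose what it learned earlier, a phenomenon known as "*catastrophic forgetting*" (McCloskey & Cohen, 1989). A common remedy is to replay old examples from a buffer maintained by reservoir sampling (Vitter, 1985). A small buffer, however, gives only a rough estimate of the historical gradient.

Lin et al. (2024) designed DGC to improve this estimate, following the variance reduction method SVRG (Johnson & Zhang, 2013). Let $\tilde\theta_{t,s}$ be the parameter at the start of stage $s$ of task $t$, and let $\theta_*$ minimize the risk over the first $t$ tasks. Their Theorem 3.3 assumes $L$-smoothness and $\gamma$-strong convexity, and takes $m\ge 10L^2/\gamma^2$ steps of size $\eta=\gamma/(10L)$ per stage. Its conclusion is

$$\mathbb E\|\tilde\theta_{t,s+1}-\theta_*\|^2\le 2^{-s}\,\mathbb E\|\tilde\theta_{t,1}-\theta_*\|^2. \tag{1}$$

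Their argument has four parts: an induction over tasks and stages for the unbiasedness of the stored vector, a second-moment lemma, a one-step lemma, and a final recursion.

### 1.1 Our Main Ideas and Contributions

The delicate part of that argument is the stored vector, which depends on the whole training history. This suggests the following question.

> *Can a stage of DGC be analyzed without knowing anything about the stored vector?*

It can. The vector is constant within a stage, so it only adds a linear term to the objective being optimized. We measure distances from the minimizer of this tilted objective. The triangle inequality then bounds every sampled update, and no variance has to be computed. Our results are as follows.

- First, we show that every stage halves the expected squared distance to the tilted minimizer (Lemma 3.1). This gives (1) at once whenever that minimizer is $\theta_*$ (Theorem 3.2). The proof needs no unbiasedness lemma for the stored vector, no variance identity, and no co-coercivity.
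- Second, we show that the printed statement has to be changed. We use $\eta=\gamma/(10L^2)$ and assume that the mean update vanishes at $\theta_*$. Two one-dimensional examples show that (1) can fail if either change is omitted (Section 4).
- Finally, we bound the error for an arbitrary buffer from above and below (Theorem 3.4). Consequently, with the corrected step size, Theorem 3.2 covers *every* instance in which (1) holds for all $s$.

### 1.2 Related Work

We know of no other analysis of DGC, so we compare with proofs for SVRG. The proof of Johnson & Zhang (2013), like its recent short exposition by Lodhi (2026), restarts each stage from a random iterate. DGC restarts from the last one. For that rule, Tan et al. (2016) gave a proof using co-coercivity, and Balamurugan & Bach (2016) gave one using monotone operators.

The closest argument is that of Zhang, Reddi & Sra (2016, Theorem 1) for Riemannian SVRG. The splitting of the update and the affine recursion in our Lemma 3.1 already appear there, and our calculation is a shortened Euclidean form of theirs. We square only once, after the triangle inequality, which changes their second-moment coefficients $(4,6)$ to $(5,5)$. This small change matters for (1). With $L=1$, $\eta=\gamma/10$, $m=\lceil10/\gamma^2\rceil$ and $\gamma\to0$, their factor per stage tends to $\frac38+\frac58e^{-8/5}\approx0.501$, and that of Tan et al. tends to $\frac25+e^{-2}\approx0.535$. All of these results assume an exact full gradient, which DGC does not have.

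Babanezhad et al. (2015) treated an inexact full gradient as an additive error, assuming bounded iterates. Viewing a gradient correction as a linear tilt is the idea behind DANE (Shamir et al., 2014), and Reddi et al. (2016) connected it with SVRG. The stored vector of DGC is updated like the SARAH estimator, and the martingale step in our Theorem 3.4 follows the analysis of that estimator (Nguyen et al., 2017).

## 2 Preliminaries

Let $\ell(x,y,\theta)$ be the loss of a parameter $\theta\in\mathbb R^d$ on a sample $(x,y)$. We write $\mathcal G(P,\theta)$ for the average of $\nabla_\theta\ell$ over a finite data set $P$, with $\mathcal G(\emptyset,\theta)=0$. Throughout, each sample loss is $L$-smooth and $\gamma$-strongly convex, where $0<\gamma\le L$. Thus every convex combination $h$ of sample gradients satisfies

$$\|h(\theta)-h(\theta')\|\le L\|\theta-\theta'\|,\qquad \langle h(\theta)-h(\theta'),\theta-\theta'\rangle\ge\gamma\|\theta-\theta'\|^2. \tag{2}$$

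### 2.1 Continual Learning Model

The tasks $\mathcal T_1,\mathcal T_2,\dots$ are finite data sets of equal size, as in Lin et al. (2024). At time $t$, the learner has $\mathcal T_t$ and a buffer $\mathcal M_t$ drawn from the history $\mathcal T_{[1:t)}=\bigcup_{c<t}\mathcal T_c$. The buffer is nonempty for $t\ge2$ and stays fixed during task $t$. With $w=(t-1)/t$, the overall risk has gradient

$$\nabla\ell^t_{\rm CL}(\theta)=\tfrac1t\,\mathcal G(\mathcal T_t,\theta)+w\,\mathcal G(\mathcal T_{[1:t)},\theta),$$

and $\theta_*$ is its unique zero. We fix $t$ and abbreviate $\tilde\theta_{t,s}$ to $\tilde\theta_s$.

### 2.2 The DGC Procedure

Stage $s$ starts from $\theta^1=\tilde\theta_s$ and a stored vector $\Gamma_s$, which Lin et al. denote by $\Gamma'_{\rm DGC}(t)$. For $k=1,\dots,m$, it draws fresh uniform batches $X_k$ from $\mathcal T_t$ and $X_k'$ from $\mathcal M_t$, and sets

$$\theta^{k+1}=\theta^k-\eta v^k,\qquad v^k=g_k(\theta^k)-g_k(\tilde\theta_s)+\mu_s, \tag{3}$$

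where

$$g_k=\tfrac1t\,\mathcal G(X_k,\cdot)+w\,\mathcal G(X_k',\cdot),\qquad \mu_s=\tfrac1t\,\mathcal G(\mathcal T_t,\tilde\theta_s)+w\,\Gamma_s .$$

The stage ends with $\tilde\theta_{s+1}=\theta^{m+1}$ and

$$\Gamma_{s+1}=\Gamma_s+\mathcal G(R_s,\tilde\theta_{s+1})-\mathcal G(R_s,\tilde\theta_s), \tag{4}$$

where $R_s$ is a fresh uniform batch from $\mathcal M_t$, possibly the whole buffer. The first task starts with stored vector $0$. If task $t$ ends in the state $(\tilde\theta,\Gamma)$, then task $t+1$ starts from

$$\big(\tilde\theta,\ w\,\Gamma+\tfrac1t\,\mathcal G(\mathcal T_t,\tilde\theta)\big). \tag{5}$$

**Remark 2.1.** **(1)** Lin et al. state smoothness and convexity for the model $f(x;\theta)$, but their proof applies them to the loss, as we do. **(2)** We take the initial parameter to be square-integrable. All updates are Lipschitz, so all expectations below are finite. **(3)** "For all $s$" means that task $t$ may run for any number of stages, with the training on earlier tasks unchanged.

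## 3 Our Proposed Analysis

Section 3.1 explains the two obstacles in the printed statement. Section 3.2 gives the corrected theorem, and Section 3.3 treats arbitrary buffers. The complete proofs are in Appendix A.

### 3.1 The Original Statement Revisited

**(1) The step size.** Multiplying the loss by a constant rescales every gradient but leaves $\gamma/(10L)$ unchanged. So this step size cannot work at all scales. The natural correction is $\eta=\gamma/(10L^2)$, which amounts to using the printed step size on the normalized loss $\ell/L$. We allow any parameters with

$$0<\eta\le\frac{\gamma}{10L^2},\qquad m\eta\gamma\ge1. \tag{6}$$

For the largest such $\eta$, the second condition is exactly the original requirement $m\ge10L^2/\gamma^2$.

**(2) The mean update.** Put $g=\frac1t\mathcal G(\mathcal T_t,\cdot)+w\,\mathcal G(\mathcal M_t,\cdot)$. Given everything before step $k$, including the buffer, the mean of $v^k$ is $H_s(\theta^k)$, where

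$$H_s(\theta)=g(\theta)-g(\tilde\theta_s)+\mu_s .$$

The field $H_s$ differs from $g$ by a constant, so it satisfies (2). It is the gradient of a strongly convex function, the *tilted objective*, and therefore has a unique zero $z_s$.

We call $e_s=H_s(\theta_*)$ the **calibration residual**. Thus $z_s=\theta_*$ exactly when $e_s=0$. Subtracting $\nabla\ell^t_{\rm CL}(\theta_*)=0$ gives

$$e_s=w\big[\Gamma_s+\mathcal G(\mathcal M_t,\theta_*)-\mathcal G(\mathcal M_t,\tilde\theta_s)-\mathcal G(\mathcal T_{[1:t)},\theta_*)\big]. \tag{7}$$

The original proof treats each replay batch as a fresh sample of the whole history, and it replaces $\mu_s$ by $\nabla\ell^t_{\rm CL}(\tilde\theta_s)$ inside a squared norm. Together, these steps assume $H_s=\nabla\ell^t_{\rm CL}$. This identity fails in general, because the buffer and the stored vector are reused at every step. We need it only at the single point $\theta_*$.

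### 3.2 Linear Convergence of DGC

The following lemma holds for every buffer, stored vector and batch size. Let $\mathcal F_s$ denote the history up to the start of stage $s$.

**Lemma 3.1.** *Under (6),*

$$\mathbb E\big[\|\tilde\theta_{s+1}-z_s\|^2\mid\mathcal F_s\big]\le\tfrac12\|\tilde\theta_s-z_s\|^2 .$$

The reason is that $\|v^k\|$ is at most $L$ times the length of the path $\theta^k\to\tilde\theta_s\to z_s$, whichever batches are drawn. For the step sizes in (6), this bound is already enough. Taking $z_s=\theta_*$ gives the main theorem.

**Theorem 3.2.** *Let $\eta=\gamma/(10L^2)$ and $m\ge10L^2/\gamma^2$, or more generally assume (6). If $e_s=0$ almost surely for all $s$, then for all $s$,*

$$\mathbb E\|\tilde\theta_{t,s+1}-\theta_*\|^2\le 2^{-s}\,\mathbb E\|\tilde\theta_{t,1}-\theta_*\|^2 .$$

The hypothesis holds in the idealized setting $H_s=\nabla\ell^t_{\rm CL}$ of the original proof. It also holds for the actual procedure in the following cases.

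**Lemma 3.3.** *We have $e_s=0$ for all $s$ if any one of these conditions holds:*

1. *$t=1$;*
2. *in every task up to $t$, the buffer is the whole history and (4) uses the whole buffer;*
3. *any two sample losses differ by an affine function of $\theta$, with no restriction on buffer or batch sizes.*

### 3.3 DGC with an Arbitrary Buffer

Without the hypothesis of Theorem 3.2, the residual controls the accuracy of DGC. Define

$$D_s=\big(\mathbb E\|\tilde\theta_s-\theta_*\|^2\big)^{1/2},\qquad \varepsilon_s=\big(\mathbb E\|e_s\|^2\big)^{1/2}.$$

**Theorem 3.4.** *Under (6), the sequence $\varepsilon_s$ is nondecreasing, and*

$$D_{s+1}\le2^{-s/2}D_1+\frac{6\varepsilon_s}{\gamma},\qquad \max\{D_s,D_{s+1}\}\ge\frac{\varepsilon_s}{6L}.$$

*In particular, the following are equivalent:*

- *(a) $e_s=0$ almost surely for all $s$;*
- *(b) inequality (1) holds for all $s$;*
- *(c) $D_s\to0$.*

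**Remark 3.5.** Suppose that (4) uses the whole buffer. Then $\Gamma_s-\mathcal G(\mathcal M_t,\tilde\theta_s)$ does not depend on $s$, so neither do $H_s$ and $z_s$. Lemma 3.1 then gives (1) for every buffer, with $z_1$ in place of $\theta_*$.

## 4 Counterexamples

Both examples have $d=1$. They also apply if the assumptions are placed on the model: let every coordinate of $f(x;\theta)$ be the stated quadratic, and take $\ell(f,y)=f_y$.

### 4.1 The Printed Step Size

Let $t=1$, with a single sample of loss $15\theta^2$. Then $L=\gamma=30$ and $e_s=0$. The printed step size is $1/10$, so (3) becomes $\theta^{k+1}=-2\theta^k$. The iterates diverge from every nonzero starting point.

### 4.2 A Limited Buffer

Let $\mathcal T_1$ have two samples, with losses $\theta^2/2$ and $\theta^2/4$. Let $\mathcal T_2$ have two samples, each with loss $(\theta-1)^2/2$. Here $L=1$ and $\gamma=1/2$, so the printed and corrected step sizes both equal $1/20$. Take any $m\ge40$, a buffer of size one, and initial parameter $0$.

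All gradients of the first task vanish at $0$. Hence task $2$ starts with $\tilde\theta_1=0$ and $\Gamma_1=0$. Since $\nabla\ell^2_{\rm CL}(\theta)=\frac78\theta-\frac12$, we have $\theta_*=4/7$.

With probability $1/2$, reservoir sampling keeps the sample with loss $\theta^2/2$. On this event, (4) gives $\Gamma_s=\tilde\theta_s$, and (3) gives $v^k=\theta^k-\frac12$. The iterates therefore stay in $[0,\frac12]$, and

$$\mathbb E|\tilde\theta_{s+1}-\theta_*|^2\ge\tfrac12\big(\tfrac47-\tfrac12\big)^2=\tfrac1{392}\qquad\text{for all }s.$$

The right side of (1) is $2^{-s}\cdot\frac{16}{49}=2^{7-s}/392$, so (1) fails for every $s\ge8$. By (7), the residual is $\pm1/14$ with equal probabilities. Thus a residual of mean zero is not enough.

## 5 Conclusion

In this paper, we analyze a stage of DGC around the zero of its own mean update. A triangle inequality and one scalar recursion then give the factor $1/2$. The theorem of Lin et al. (2024) is false as printed. With the corrected step size, it holds exactly when the calibration residual vanishes, and our short proof covers all of these instances. The analysis concerns strongly convex losses and does not bear on the empirical results reported for DGC.

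## A Omitted Proofs

### A.1 The Main Theorem

**Proof of Lemma 3.1.** Condition on $\mathcal F_s$ and move the origin to $z_s$, so that $H_s(0)=0$. Since $\mu_s=H_s(\theta^1)$, equations (2) and (3) give, for every choice of batches,

$$\|v^k\|\le L\|\theta^k-\theta^1\|+L\|\theta^1\|\le L\big(\|\theta^k\|+2\|\theta^1\|\big)\le L\sqrt{5\big(\|\theta^k\|^2+\|\theta^1\|^2\big)},$$

where the last step is Cauchy–Schwarz. Put $p_k=\mathbb E\|\theta^k\|^2$ and $q=\eta\gamma\le\frac1{10}$. We have $\langle H_s(\theta),\theta\rangle\ge\gamma\|\theta\|^2$ by (2), and $5\eta^2L^2\le q/2$ by (6). Hence

$$p_{k+1}=p_k-2\eta\,\mathbb E\langle H_s(\theta^k),\theta^k\rangle+\eta^2\,\mathbb E\|v^k\|^2\le(1-2q)p_k+\tfrac q2(p_k+p_1).$$

Equivalently, $p_{k+1}-\frac13p_1\le(1-\frac32q)(p_k-\frac13p_1)$. The factor is positive and $mq\ge1$, so

$$p_{m+1}\le\tfrac13p_1+e^{-3/2}\cdot\tfrac23p_1\le\tfrac13p_1+\tfrac14\cdot\tfrac23p_1=\tfrac12p_1. \qquad\blacksquare$$

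**Proof of Theorem 3.2.** Since $e_s=0$, we have $z_s=\theta_*$ in every stage. Take expectations in Lemma 3.1 and apply it to stages $1,\dots,s$. $\blacksquare$

### A.2 The Scope of the Hypothesis

The proofs in this part are not used in Theorem 3.2.

**Proof of Lemma 3.3.** In the first case $w=0$, so (7) vanishes. In the other two cases, for $P=R_s$ and for $P=\mathcal M_t$,

$$\mathcal G(P,\theta)-\mathcal G(P,\theta')=\mathcal G(\mathcal T_{[1:t)},\theta)-\mathcal G(\mathcal T_{[1:t)},\theta')\qquad\text{for all }\theta,\theta', \tag{8}$$

and the same holds in all earlier tasks. The identity $\Gamma=\mathcal G(\mathcal T_{[1:c)},\tilde\theta)$, where $c$ is the current task, holds at the start of the first task. It is preserved by (4) because of (8), and by (5) because the tasks have equal size. Substituting this identity and (8) into (7) gives $e_s=0$. $\blacksquare$

**Proof of Theorem 3.4.** Put $\Delta(P)=\mathcal G(P,\tilde\theta_{s+1})-\mathcal G(P,\tilde\theta_s)$. By (4) and (7),

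$$e_{s+1}-e_s=w\big[\Delta(R_s)-\Delta(\mathcal M_t)\big].$$

Given everything before $R_s$ is drawn, $e_s$ is fixed and this increment has mean zero. Hence

$$\varepsilon_{s+1}^2=\varepsilon_s^2+\mathbb E\|e_{s+1}-e_s\|^2\ge\varepsilon_s^2.$$

Next, let $\delta_s=(\mathbb E\|z_s-\theta_*\|^2)^{1/2}$ and $\rho=2^{-1/2}$, and note that $\frac{1+\rho}{1-\rho}=3+2\sqrt2<6$. Since $e_s=H_s(\theta_*)-H_s(z_s)$, (2) gives $\gamma\delta_s\le\varepsilon_s\le L\delta_s$. Lemma 3.1 and Minkowski's inequality give

$$|D_{s+1}-\delta_s|\le\big(\mathbb E\|\tilde\theta_{s+1}-z_s\|^2\big)^{1/2}\le\rho\,(D_s+\delta_s). \tag{9}$$

One side of (9) yields $D_{s+1}\le\rho D_s+(1+\rho)\varepsilon_s/\gamma$. Iterating this and using the monotonicity of $\varepsilon_s$, we obtain the upper bound

$$D_{s+1}\le\rho^sD_1+\frac{1+\rho}{1-\rho}\cdot\frac{\varepsilon_s}{\gamma}.$$

The other side yields

$$(1-\rho)\delta_s\le D_{s+1}+\rho D_s\le(1+\rho)\max\{D_s,D_{s+1}\},$$

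and the lower bound follows from $\delta_s\ge\varepsilon_s/L$.

Finally, (a) implies (b) by Theorem 3.2, and (b) clearly implies (c). If (c) holds, the lower bound forces $\varepsilon_s\to0$. A nonnegative, nondecreasing sequence with limit $0$ is identically $0$, which is (a). $\blacksquare$
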